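# The Size of the Sign Test under Arbitrary Nonnegative Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null rejection probability of the two-sided sign test when the observations are jointly normal, with correlations that are nonnegative but otherwise unrestricted. At every sample size and every level $\alpha\le 1/4$, the test strictly over-rejects unless the observations are independent, and we give an explicit lower bound on the excess. The proof reduces the problem to an inequality for the normal measure in the plane. Over-rejection extends to each $\alpha<1/2$ once the sample size exceeds a threshold that depends only on $\alpha$. Two large-sample examples show the limits of these results. The constant $1/2$ cannot be raised. Joint normality cannot be replaced by positive association, even for exchangeable data with normal marginals.

## 1 Introduction

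Approximate randomization tests treat a small number of cluster-level estimates as independent normal observations (Canay, Romano and Shaikh 2017). If clusters are drawn too finely, the estimates are correlated, typically positively. It is natural to expect too many rejections.

Cai (2021) confirms this for the sign test at levels below $1/4$ in two designs: equicorrelation, and a single correlated pair. Both have one common factor, given which the signs are independent. Spatial dependence, serial dependence and overlapping clusters generally do not have this form. We ask how far the conclusion extends, in terms of the correlation matrix, the level and the distribution.

Our first result removes all structure from the correlation matrix. For $\alpha\le1/4$ and any sample size, every normal vector with nonnegative correlations, not all zero, makes the sign test over-reject. The excess is bounded above and below in terms of the variance inflation of the sign statistic. Our second result shows that, in large samples, the smallest rejection probability over this class converges to $\min(\alpha,1/2)$. Our third result constructs positively associated, equicorrelated data with standard normal marginals for which the test *under*-rejects. The construction works at any fixed level in large samples, and the shortfall does not vanish.

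The closest earlier work is Cai (2021), whose two over-rejection inequalities are special cases of our Proposition 1. Gastwirth and Rubin (1971) give asymptotic results under serial dependence. Slepian's (1962) inequality covers all nonnegative correlations, but only for the test that rejects when all signs agree. Dębicki et al. (2015) develop related comparison bounds for order statistics of normal arrays.

Nonnegatively correlated normal variables are associated (Pitt 1982), and association makes a sum larger in convex order (Denuit, Dhaene and Ribas 2001). Convex order does not rank tail probabilities, and our third result shows that no argument based on association alone can work. We start instead from the Stein equation for the binomial distribution (Ehm 1991). Stein's method is usually used to bound the magnitude of an approximation error, as in Daly, Lefèvre and Utev (2012) for positively related indicators. Here we use it to determine the sign of the error.

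Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2 Set up and Notation

Let $X_1,\dots,X_q$, $q\ge2$, be continuous random variables with common median $\mu$. To test $H_0:\mu=\mu_0$, put
$$Y_i=X_i-\mu_0,\qquad N=\#\{i:Y_i>0\},\qquad S=\sum_{i=1}^q\operatorname{sgn}Y_i=2N-q .$$
Write $b_k=2^{-q}\binom qk$. The two-sided sign test of level $\alpha\in(0,1)$ rejects with probability $\chi(N)$, where
$$\chi(k)=\begin{cases}1&\text{if }\max(k,q-k)>K,\\ \gamma&\text{if }\max(k,q-k)=K,\\ 0&\text{otherwise.}\end{cases}$$
The integer $K\ge q/2$ and the number $\gamma\in(0,1]$ are determined by $\sum_kb_k\chi(k)=\alpha$. This is the test in Cai (2021). A non-randomized test is the case $\gamma=1$, with $\alpha$ its attained level.

We work under $H_0$ and write
$$p=E[\chi(N)],\qquad \delta=\frac{\operatorname{Var}(S)}q-1 .$$
Under independence, $p=\alpha$ and $\delta=0$.

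## 3 Results

### 3.1 Size Distortion under Nonnegative Correlation

**Assumption 1.** $Y$ is jointly normal with mean zero, positive variances, and correlations $\rho_{ij}\ge0$ for all $i,j$.

Under this assumption,
$$\delta=\frac2{\pi q}\sum_{i\ne j}\arcsin\rho_{ij},$$
which is zero only under independence.

**Proposition 1.** *Let Assumption 1 hold, with $q\ge2$ and $\alpha\le1/4$. Then*
$$\alpha\,\frac{1+\delta}{1+\kappa\delta}\ \le\ p\ \le\ \alpha+\delta ,$$
*where $\kappa=\kappa(q,\alpha)\in[0,0.99]$ is defined in (10). In particular, $p>\alpha$ if $\rho_{ij}>0$ for some $i\neq j$.*

The constant $\kappa$ is computed from binomial probabilities. At the 5% level it is at most $0.42$ for large $q$.

The lower bound is an equality when $q=2$, and it can be nearly attained in other cases. Take three independent pairs of identical observations and $\alpha=7/32$. Then $\delta=1$ and $\kappa=0.76875$, so the bound is $0.247$, while $p=0.25$.

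Proposition 1 is also a statement about power. When the median is known and $\alpha\le 1/4$, the sign test is strictly unbiased as a test of independence against all dependent laws in Assumption 1.

Taking $\gamma=1$ and using the symmetry of $Y$ gives an extension of Slepian's inequality, at threshold zero, to intermediate order statistics.

**Corollary 1.** *Under Assumption 1, $P(N\ge k)\ge\sum_{l\ge k}b_l$ whenever the right side is at most $1/8$.*

**Remark 1.** For $\alpha\le1/2$, the one-sided test of level $\alpha/2$ rejects with probability $p/2$, so the bounds carry over to it. By the continuous mapping theorem, they also hold in the limit for approximate sign tests whose inputs converge to a vector satisfying Assumption 1.

**Remark 2.** The usual proof of Slepian's inequality differentiates in $\rho_{ij}$. Here that derivative is a difference of two point probabilities conditional on $Y_i=Y_j=0$, and its sign is unclear because conditioning can make correlations negative.

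We instead write $p-\alpha=\delta E[D(N^*)]$ for an explicit function $D$ and an auxiliary count $N^*$. The function $D$ can be negative only in the rejection region. A planar inequality shows that $N^*$ triggers a rejection at most $2.05$ times as often as $N$ does. If $\delta>0$ and $p\le\alpha$, the negative part is then too small, and the identity gives $p>\alpha$, a contradiction.

### 3.2 The Range of Levels

**Proposition 2.** *Fix $\alpha\in(0,1)$.*

*(a) If $\alpha<1/2$, there are $c>0$ and $q_0$, depending only on $\alpha$, such that for all $q\ge q_0$ and all $Y$ satisfying Assumption 1,*
$$c\min(\delta,1)\le p-\alpha\le\min(\delta,1).$$

*(b) As $q\to\infty$, the infimum of $p$ over Assumption 1 converges to $\min(\alpha,1/2)$.*

Part (a) imposes no mixing condition and no restriction on eigenvalues. It implies that, along any sequence of such designs, the size at a fixed level $\alpha<1/2$ converges to $\alpha$ if and only if $\delta\to0$. Part (b) shows that (a) fails at every level above $1/2$. Our proof does not give explicit values of $c$ and $q_0$.

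### 3.3 Under-Rejection under Association

A random vector is *associated* if any two bounded, coordinatewise nondecreasing functions of it have nonnegative covariance. For centered normal vectors with positive variances, this is equivalent to Assumption 1. Without joint normality, it does not imply over-rejection.

**Proposition 3.** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $q$, there is an associated, exchangeable vector $Y$ such that:*

*(a) each $Y_i$ is standard normal, and $Y$ and $-Y$ have the same law;*

*(b) the common correlation is at least $\alpha/\pi$;*

*(c) $p\le\alpha-c$.*

## 4 Conclusion

For normal data, nonnegative correlation of any form makes the sign test over-reject at levels up to $1/4$. In large samples this extends to every fixed level below $1/2$ and to no level above it. It does not extend to associated data. We have not determined whether $p\ge\alpha$ holds under Assumption 1 at every sample size when $1/4<\alpha\le1/2$.

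# Appendix

## A Proofs

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Put
$$M(x)=\frac{\bar\Phi(x)}{\varphi(x)}=\int_0^\infty e^{-xt-t^2/2}\,dt,\qquad m(x)=\frac{M(x)}{M(0)}=E\,e^{-x|Z|},\quad Z\sim N(0,1).$$
The function $M$ is convex and decreasing. Since $M'(x)=xM(x)-1$, the function $xM(x)$ is increasing.

Let $x_k=(2k-q)/\sqrt q$ and $z=\bar\Phi^{-1}(\alpha/2)$. For fixed $\alpha$, $x_K\to z$ as $q\to\infty$. If $\alpha\le1/2$, then $K>q/2$, and any count $N'$ that is symmetric about $q/2$ satisfies
$$E\chi(N')=2\gamma P(N'\ge K)+2(1-\gamma)P(N'\ge K+1).\tag{1}$$

Under Assumption 1 we may take unit variances. Both $p$ and $\delta$ are continuous in the correlation matrix, so in proving the bounds we may assume that it is nonsingular and that $\delta>0$.

Write $Y_l=\langle v_l,G\rangle$, where $G$ is standard normal in $\mathbb R^q$ and $\langle v_l,v_{l'}\rangle=\rho_{ll'}$. Moving $G$ in any direction $v_j$ decreases no coordinate of $Y$. Let $N_{-i}$ and $N_{-ij}$ be the counts that omit the indicated observations.

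Fix $i\ne j$ with $\rho=\rho_{ij}>0$, and set
$$\omega=\arcsin\rho,\qquad \theta=\frac\pi2-\omega,\qquad \eta=\frac{2\omega}\pi .$$
In the plane spanned by $v_i$ and $v_j$, choose orthonormal coordinates $(r,y)$ with $v_j=(0,1)$ and $v_i=(\sin\theta,\cos\theta)$. Let $\Gamma$ be the standard normal measure on this plane. For $r\ge0$ define
$$w(r)=\frac\rho\eta\,m(r\sin\theta),\qquad \nu(dr)=w(r)\varphi(r)\,dr=\frac{\pi\rho}\omega\,\varphi(\rho r)\,\bar\Phi(r\sin\theta)\,dr .$$
Integrating along rays parallel to $v_i$ gives
$$\Gamma\{y>0,\ r-y\tan\theta\in E\}=\frac\omega\pi\,\nu(E),\qquad E\subset(0,\infty).\tag{2}$$
For $E=(0,\infty)$, the set on the left is a sector of angle $\omega$. Hence $\nu$ has mass $1/2$.

Let $P_{ij}$ be the law under which $y=0$, the coordinate $r$ has density $w(|r|)\varphi(r)$, and the component of $G$ orthogonal to the plane is an independent standard normal vector.

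To define $N^*$, draw an ordered pair $i\ne j$ with probability proportional to $\arcsin\rho_{ij}$, draw $G$ from $P_{ij}$, and set $N^*=N_{-ij}+1$. This count lies in $\{1,\dots,q-1\}$ and is symmetric about $q/2$.

**Lemma 1.** *For every function $h$ on the integers,*
$$E[Nh(N-1)-(q-N)h(N)]=\frac{q\delta}2\,E[h(N^*)-h(N^*-1)].$$

*Proof.* The left side equals $\sum_iE[\operatorname{sgn}(Y_i)h(N_{-i})]$. Fix $i$ and condition on the component of $G$ orthogonal to $v_i$. As $Y_i$ increases, each $Y_j$ with $\rho_{ij}>0$ crosses zero upward at a value $Y_i=t_j$. These values are almost surely distinct.

The derivative of $\bar\Phi(|t|)$ is $-\operatorname{sgn}(t)\varphi(t)$. Integration by parts therefore gives
$$E[\operatorname{sgn}(Y_i)h(N_{-i})]=\sum_{j\ne i:\ \rho_{ij}>0}E\big[\bar\Phi(|t_j|)\{h(N_{-ij}+1)-h(N_{-ij})\}\big],$$
where $N_{-ij}$ is evaluated at the crossing point.

At that point $y=0$ and $t_j=r\sin\theta$. The coordinate $r$ has density $\rho\varphi(\rho r)$, independently of the component orthogonal to the plane. The $j$th term is thus
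$$\frac\omega\pi\,E_{ij}[h(N_{-ij}+1)-h(N_{-ij})].$$
The weights $\omega/\pi$ sum to $q\delta/2$ over ordered pairs. ∎

For $0\le k\le q-1$ let
$$g(k)=\frac1{(q-k)b_k}\sum_{l>k}b_l(\chi(l)-\alpha),$$
and let $g=0$ elsewhere. Since $(q-k)b_k=(k+1)b_{k+1}$, this solves
$$kg(k-1)-(q-k)g(k)=\chi(k)-\alpha,\qquad 0\le k\le q.$$
For $1\le k\le q-1$ put
$$L(k)=(k-\tfrac q2)\{g(k)+g(k-1)\},\qquad D(k)=\tfrac q2\{g(k)-g(k-1)\}.$$
Lemma 1 and the equation for $g$ give
$$p-\alpha=\delta\,E[D(N^*)],\qquad D=\alpha-\chi+L.\tag{3}$$
Finally, set
$$T_k=\sum_{l\ge k}b_l,\qquad U_k=\frac{T_k}{kb_k},\qquad R_k=(k-\tfrac q2)(U_k+U_{k+1}).$$

**Lemma 2.** *We have $L(q-k)=L(k)$ and $0\le L\le1-\alpha$, so that $|D|\le1$. For $q/2<k<q$,*
$$x_kM(x_k)\le R_k\le1,\qquad U_k\ge M(x_k)/\sqrt q .\tag{4}$$
*If in addition $k\ge K$, then*
$$L(k)=(1-\alpha)R_k-(1-\chi(k))\Big(\frac12-\frac{q-k}{2k}\Big).\tag{5}$$

*Proof.* The beta integral for the binomial tail gives
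$$U_k=\int_0^1(1-u)^{k-1}(1+u)^{q-k}\,du .$$
Hence $U_k\ge U_{k+1}$. Substituting $u=\tanh v$,
$$\frac{U_k+U_{k+1}}2=\int_0^\infty e^{-(2k-q)v}(\cosh v)^{-q}\,dv .$$
Now (4) follows from $1\le\cosh v\le e^{v^2/2}$.

By symmetry, $g(q-1-k)=-g(k)$. Also $g(k)\ge0$ for $k\ge(q-1)/2$, because $\chi(l)$ is nondecreasing in $|l-q/2|$. So $L$ is symmetric and nonnegative. The bound $g(k)\le(1-\alpha)U_{k+1}$ and (4) give $L\le1-\alpha$.

For $k\ge K$ we have $g(k)=(1-\alpha)U_{k+1}$ and $g(k-1)=(1-\alpha)U_k-(1-\chi(k))/k$. This gives (5). ∎

By (3) and Lemma 2, $p\le\alpha+\delta$ at every level. This proves the upper bounds in Propositions 1 and 2(a).

### A.1 Proof for Proposition 1

We need three further lemmas. The first is a calculus estimate.

**Lemma 3.** *Let $H(t)=(\rho/\eta)\,m(\rho t)+(4-2\eta)\bar\Phi(t)-2$. For $0<\omega<\pi/2$,*
$$\int_0^\infty \max(H(t),0)\,dt\ \le\ Q(\omega):=\frac{(2\eta+0.05)\,\theta\tan\theta}{\sqrt{2\pi}} .$$

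*Proof.* The function $H$ is convex and decreasing on $[0,\infty)$. If $H(t_0)\le0$, the integral is therefore at most $t_0H(0)/2$.

Both $H(t)$ and $Q$ decrease in $\omega$, because $\sin\omega/\omega$ and $\omega\cot\omega$ do. On an interval $[\omega_1,\omega_2]$, it suffices to compare the bound at $\omega_1$ with $Q(\omega_2)$. The table does this up to $52^\circ$. Entries are rounded, and $\rho/\eta$ is read as $\pi/2$ at $\omega=0$.

| $\omega_1$ | $\omega_2$ | $t_0$ | $H(t_0)$ at $\omega_1$ | $t_0H(0)/2$ at $\omega_1$ | $Q(\omega_2)$ |
|---|---|---|---|---|---|
| 0° | 6° | 1.25 | −0.007 | 0.982 | 1.020 |
| 6° | 12° | 1.07 | −0.012 | 0.803 | 0.809 |
| 12° | 18° | 0.95 | −0.020 | 0.677 | 0.694 |
| 18° | 26° | 0.84 | −0.008 | 0.565 | 0.574 |
| 26° | 35° | 0.73 | −0.007 | 0.448 | 0.453 |
| 35° | 44° | 0.62 | −0.003 | 0.337 | 0.341 |
| 44° | 52° | 0.53 | −0.015 | 0.247 | 0.249 |

For $\omega\ge52^\circ$, let $\xi=1-\eta\le0.43$. Then $\rho=\cos(\pi\xi/2)$ lies between $1-\pi^2\xi^2/8$ and $1-\xi^2$. Hence
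$$H(t)\le(1+\xi)\{m(\rho t)+2\bar\Phi(t)\}-2,\qquad H(0)\le2\xi .$$
We use the bounds
$$m(t)\le1-\sqrt{2/\pi}\,t+t^2/2,\qquad 2\bar\Phi(t)\le1-\sqrt{2/\pi}\,(t-t^3/6).$$
At $t_0=\sqrt{\pi/2}\,\xi$ they give
$$m(\rho t_0)+2\bar\Phi(t_0)\le2-2\xi+\xi^2\Big\{\frac\pi4(1-\xi^2)+\Big(\frac{\pi^2}8+\frac\pi{12}\Big)\xi\Big\}\le2-2\xi+1.3\,\xi^2\le\frac2{1+\xi}.$$
So $H(t_0)\le0$, and the integral is at most $\sqrt{\pi/2}\,\xi^2$.

The power series of $\omega\cot\omega$ shows that it is concave in $\omega^2$, so $\omega\cot\omega\ge1-\eta^2$. Since $1+\eta\ge\pi/2$ in this range,
$$Q(\omega)\ge\frac{2\xi\,\omega\cot\omega}{\sqrt{2\pi}}\ge\frac{2\xi^2(1+\eta)}{\sqrt{2\pi}}\ge\sqrt{\pi/2}\,\xi^2 .\qquad∎$$

The next lemma is the main step.

**Lemma 4.** *For every $k$, $P(N^*\ge k)\le2.05\,P(N\ge k)$.*

*Proof.* Fix a pair $i,j$ and the component of $G$ orthogonal to their plane. Let $A$ be the set of points in the plane at which $N_{-ij}\ge k-1$.

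Let $C_0,\dots,C_4$ be the open sectors between the consecutive polar angles
$$-\theta,\quad0,\quad\omega,\quad\frac\pi2,\quad\frac\pi2+\omega,\quad\pi .$$
Up to a null set, their union is $\{Y_i>0\}\cup\{Y_j>0\}$. The sector $C_2$ is spanned by $v_i$ and $v_j$, so $A+\overline{C_2}\subset A$.

Put $\Gamma_l=\Gamma(A\cap C_l)$ and $E_\pm=\{r>0:(\pm r,0)\in A\}$. The conditional probability of $A$ under $P_{ij}$ is $\nu(E_+)+\nu(E_-)$. We prove three bounds, each of which is trivial if the set concerned is empty.

*First bound.* The rays from $E_+$ in direction $v_i$ lie in $A\cap C_1$. By (2),
$$\eta\,\nu(E_+)\le2\Gamma_1 .\tag{6}$$

*Second bound.* Let $a=\inf E_+$. A point $(r,y)$ with $y>0$ lies in $A$ if $[r-y\tan\theta,\,r]$ meets $E_+$. Thus every point with $r>a$ and $y>0$ lies in $A$, except possibly when $r-y\tan\theta\in(a,\infty)\setminus E_+$. By (2),
$$2(\Gamma_1+\Gamma_2)\ge\bar\Phi(a)-\eta\,\nu\big((a,\infty)\setminus E_+\big).$$
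Since $w$ is decreasing and $\nu$ has mass $1/2$, we have $\nu(a,\infty)\le\bar\Phi(a)$. Therefore
$$\nu(E_+)\le2(\Gamma_1+\Gamma_2).\tag{7}$$

*Third bound.* Let $d=2\eta+0.05$. We claim that
$$\nu(E_-)\le d(\Gamma_2+\Gamma_3)+4\Gamma_4 .\tag{8}$$
The right side is the mass of $A$ when $\Gamma$ is weighted by $d$ on $C_2\cup C_3$ and by $4$ on $C_4$.

Now let $a=\inf E_-$. The set $A$ contains the vertical rays above the points $(-r,0)$, $r\in E_-$. Such a ray leaves $C_4$ at height $r\tan\theta$. Together these rays have weighted mass
$$\int_{E_-}\{2-(4-d)\bar\Phi(r\tan\theta)\}\varphi(r)\,dr .$$
By Lemma 3, this falls short of $\nu(E_-)$ by at most
$$\int_a^\infty\max\{H(r\tan\theta),0\}\,\varphi(r)\,dr\le\frac{\varphi(a)Q(\omega)}{\tan\theta}=d\,e^{-a^2/2}\frac\theta{2\pi}.$$

The set $A$ also contains the cone $(-a,0)+C_2$. This cone is disjoint from the rays, and its weight is at least $d$ almost everywhere. For $u\in C_2$ we have $|(-a,0)+u|^2\le a^2+|u|^2$, so the cone has $\Gamma$-measure at least $e^{-a^2/2}\theta/(2\pi)$. It covers the shortfall, which proves (8).

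*Combining the bounds.* Add (6), $(1-\eta)$ times (7), and (8):
$$\nu(E_+)+\nu(E_-)\le(4-2\eta)\Gamma_1+2.05\,\Gamma_2+(2\eta+0.05)\Gamma_3+4\Gamma_4 .$$
Exchanging $i$ and $j$ replaces $C_l$ by $C_{4-l}$. In the sum of the two inequalities, $\Gamma_0,\dots,\Gamma_4$ have coefficients $4,\ 4.05,\ 4.1,\ 4.05,\ 4$. Integrating over the orthogonal component gives
$$\frac{P_{ij}+P_{ji}}2\,(N_{-ij}\ge k-1)\le2.05\,P\big(N_{-ij}\ge k-1,\ \max(Y_i,Y_j)>0\big)\le2.05\,P(N\ge k).$$
The pairs $(i,j)$ and $(j,i)$ have equal weight in the definition of $N^*$, so averaging proves the lemma. ∎

**Lemma 5.** *If $\alpha\le1/4$, then $L(k)\ge0.5175\,\chi(k)$ for $1\le k\le q-1$.*

*Proof.* By symmetry and $L\ge0$, we need only consider $k\ge K$.

Fix $k$ and increase $\alpha$. While $\chi(k)$ moves from $0$ to $1$, $L(k)$ is an affine function of $\chi(k)$ with nonnegative intercept. Afterwards $L(k)=(1-\alpha)R_k$. So $L(k)/\chi(k)$ is nonincreasing in $\alpha$, and we may take $\alpha=1/4$.

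For $q=2,3$ we have $K=q$, and there is nothing to prove. For $4\le q\le8$, formula (5) gives:

| $q$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $\min_k L(k)/\chi(k)$ | 1 | 0.6875 | 0.6 | 0.625 | 0.623… |

Now let $q\ge9$. Zubkov and Serov (2013), following Alfers and Dinges, prove that for $q/2<k<q$,
$$T_k\ge\bar\Phi(y_k),\qquad y_k=\sqrt{q\{(1+u)\log(1+u)+(1-u)\log(1-u)\}},\quad u=x_k/\sqrt q .$$
Expanding the logarithms gives
$$y_k^2\le x_k^2\Big\{1+\frac{u^2}{6(1-u^2)}\Big\}.$$
If $0<x_k\le1.12$, then $u^2<0.14$, and so
$$T_k\ge\bar\Phi(x_k+0.02)\ge\bar\Phi(1.14)>1/8 .\tag{9}$$
Since $T_{K+1}<1/8$, it follows that $x_{K+1}>1.12$. We also use $0.6164<M(1.12)<0.6166$.

If $x_k\ge1.12$, then (4) and (5) give
$$L(k)\ge0.5175-\frac{1-\chi(k)}2\ge0.5175\,\chi(k).$$

The remaining case is $k=K$ with $x:=x_K=1.12-s$, where $0<s<2/\sqrt q\le2/3$. By (5), it suffices to show that
$$\frac34R_K+(1-\gamma)\frac{q-K}{2K}\ge0.5175 .$$
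The normal hazard rate $1/M$ exceeds $1.1$ on $[0.47,\infty)$. Hence (9) gives $1/(8T_K)\le e^{-1.1s}$. Using $(1-\gamma)b_K=T_K-1/8$ and (4),
$$(1-\gamma)\frac{q-K}{2K}=\Big(1-\frac1{8T_K}\Big)\frac{(q-K)U_K}2\ge1.1s(1-0.55s)\,\frac{1.88+s}4\,M(x)\ge0.44\,s\,M(x).$$
By convexity, $M(x)\ge0.6164+0.309s$. The required sum is therefore at least
$$(0.6164+0.309s)(0.84-0.31s),$$
which exceeds $0.5175$ for $0\le s\le2/3$. ∎

To finish, define
$$\kappa=2.05\,(1-\lambda),\qquad \lambda=\max\{t\in[0,1]:L(k)\ge t\chi(k)\text{ for }1\le k\le q-1\}.\tag{10}$$
Lemma 5 gives $\kappa<0.99$. Lemma 4 and (1) give $E\chi(N^*)\le2.05p$. By (3),
$$p-\alpha\ge\delta\{\alpha-(1-\lambda)E\chi(N^*)\}\ge\delta(\alpha-\kappa p).$$
Rearranging proves Proposition 1. ∎

For fixed $\alpha$, (4) and (5) also give $\liminf_{q}\lambda\ge(1-\alpha)zM(z)$. This yields the value $0.42$ quoted in Section 3.1.

### A.2 Proof for Proposition 2

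Suppose the lower bound in (a) fails. Then there is a sequence of nonsingular designs with $q\to\infty$, $\delta>0$ and
$$\limsup\frac{p-\alpha}{\min(\delta,1)}\le0 .\tag{11}$$
We pass to subsequences freely, and assume that $\delta\to\delta_0\in[0,\infty]$. We derive a contradiction for each value of $\delta_0$.

#### The Case $\delta_0=\infty$

Let $h(k)$ be $k-(q-1)/2$, truncated at $\pm(z+1)\sqrt q$. For large $q$, $h(k)-h(k-1)\ge1-\chi(k)$. The left side of Lemma 1 equals
$$E\big[\tfrac S2\{h(N)+h(N-1)\}-\tfrac q2\{h(N)-h(N-1)\}\big]\le(z+1)\,q\sqrt{1+\delta}.$$
Hence $E[1-\chi(N^*)]\to0$. We can therefore choose pairs $(i,j)$ with $E_{ij}[1-\chi(N_{-ij}+1)]\to0$.

The density of $P_{ij}$ with respect to $P(\,\cdot\mid Y_j=0)$ is $w(|r|)$. It is at least $m(|r|)$, which is a fixed positive continuous function. It follows that $E[\chi(N_{-ij}+1)\mid Y_j=0]\to1$.

Monotonicity in direction $v_j$ gives
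$$P(N\ge k)\ge P(N_{-ij}+1\ge k,\ Y_j>0)\ge\tfrac12P(N_{-ij}+1\ge k\mid Y_j=0).$$
By (1), $\liminf p\ge1/2>\alpha$. This contradicts (11).

#### A Decomposition for $\delta_0<\infty$

Let $\ell_i=\sum_j\rho_{ij}$. For a set of indices $I$, write
$$W_I=q^{-1/2}\sum_{i\in I}\operatorname{sgn}Y_i,\qquad \Lambda(I)=q^{-1}\sum_{i\in I}\ell_i .$$
Since $\frac2\pi\arcsin\rho\le\rho\le\arcsin\rho$,
$$EW_I^2\le\Lambda(I)\le|I|/q+\pi\delta/2 .\tag{12}$$

Let $I_n=\{i:\ell_i>\sqrt q/n\}$, so that $|I_n|=O(n\sqrt q)$. We may assume that $\Lambda(I_n)\to\Lambda_n$ for every $n$. The limits increase to some finite $\Lambda_\infty$.

Choose $n_q\to\infty$ so slowly that $I=I_{n_q}$ satisfies $|I|=o(q)$ and $\Lambda(I)\to\Lambda_\infty$. Let $J$ be the complement of $I$. Then
$$\frac S{\sqrt q}=W_I+\sigma_{1,q}Z+V,$$
where $Z$ is standard normal and
$$\sigma_{1,q}Z=\sqrt{\frac2{\pi q}}\sum_{i\in J}Y_i,\qquad V=q^{-1/2}\sum_{i\in J}\big(\operatorname{sgn}Y_i-\sqrt{2/\pi}\,Y_i\big).$$
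These two terms are uncorrelated, and the summands within each are nonnegatively correlated. We may thus assume that
$$\sigma_{1,q}^2\to\sigma_1^2\ge2/\pi,\qquad \operatorname{Var}V\to\sigma_2^2\ge1-2/\pi .$$

**Claim.** *$V$ converges to $N(0,\sigma_2^2)$. It is asymptotically independent of any vector consisting of $W_I$ and a fixed number of unit-variance linear functions of $G$.*

We use the theorem of Nualart–Peccati and Peccati–Tudor (Nourdin and Peccati 2012, Theorems 5.2.7 and 6.2.3). It states that a vector of multiple Wiener integrals of fixed orders is asymptotically normal if its covariance matrix converges and the nontrivial self-contractions of each kernel tend to zero.

Expand the summands of $V$ in Hermite polynomials. Only degrees $n\ge3$ occur. Since $q^{-1}\sum_{i,j}\rho_{ij}^n$ is bounded uniformly in $n$ and $q$, the expansion can be truncated with uniformly small $L^2$ error.

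The kernel of degree $n$ is a constant multiple of $q^{-1/2}\sum_{i\in J}v_i^{\otimes n}$. For $1\le l<n$, the squared norm of the $l$th contraction of the latter is
$$q^{-2}\sum_{i,j,i',j'\in J}\rho_{ij}^l\rho_{i'j'}^l\rho_{ii'}^{n-l}\rho_{jj'}^{n-l}\le q^{-2}\sum_{i,j\in J}\rho_{ij}\ell_i\ell_j\le\frac{\Lambda(J)}{n_q^2}\to0 .$$
As $V$ is uncorrelated with linear functions of $G$, this proves the claim without $W_I$.

To include $W_I$, note that $E(W_I-W_{I_n})^2\le\Lambda_\infty-\Lambda_n+o(1)$. Moreover, $W_{I_n}$ is an average of signs multiplied by $O(n)$. Replacing this average by one over $s$ randomly drawn indices has mean squared error $O(n^2/s)$, and some fixed choice of indices does at least as well.

So $W_I$ can be approximated arbitrarily well in $L^2$ by a function of a fixed number of the signs. The signs are almost surely continuous functions of the corresponding $Y_i$, and the claim follows.

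#### The Case $0<\delta_0<\infty$

Let $Z'$ be standard normal and independent of $G$. Put $\Xi=\sigma_1Z+\sigma_2Z'$, which has variance $\sigma^2\ge1$. By the claim, $S/\sqrt q$ and $\Xi+W_I$ have a common subsequential limit, and this limit has no atoms. Hence
$$1-p=P(|\Xi+W_I|\le z)+o(1).$$

Condition on the component of $(G,Z')$ orthogonal to $\Xi$. Every $Y_l$ has nonnegative covariance with $\Xi$, so $W_I$ is then a nondecreasing function of $\Xi$. The values of $\Xi$ for which $|\Xi+W_I|\le z$ thus form an interval of length at most $2z$. Its probability is at most $P(|\Xi|\le z)$, which is at most $1-\alpha$.

By (11), both bounds are attained in the limit. So $\sigma=1$, and the endpoints of the interval converge in probability to $\pm z$.

If the endpoints are within $\varepsilon$ of $\pm z$, monotonicity gives $|W_I|\le\varepsilon$ inside the interval. Hence $W_I\,1\{|\Xi|<z\}\to0$ in probability. Since $P(|\Xi|<z\mid G)$ is a fixed positive continuous function of $Z$, also $W_I\to0$ in probability.

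By (12), $W_I$ is bounded in $L^2$, so it tends to zero in $L^{3/2}$. The normal variable $q^{-1/2}\sum_lY_l$ has bounded variance. Hölder's inequality gives
$$\sqrt{2/\pi}\,\Lambda(I)=E\Big[W_I\,q^{-1/2}\sum_lY_l\Big]\to0 .$$
By (12) again, $W_I\to0$ in $L^2$. Then $1+\delta\to\sigma^2=1$, which contradicts $\delta_0>0$.

#### The Case $\delta_0=0$

By (3) and (11), there are pairs $(i,j)$ with
$$\limsup E_{ij}[D(N_{-ij}+1)]\le0 .\tag{13}$$
Let $W'=q^{-1/2}\sum_{l\ne i,j}\operatorname{sgn}Y_l$. This equals $x_k$ at $k=N_{-ij}+1$.

By (12), $W_I\to0$ in $L^2$. The claim then shows that, under $P$ and along a subsequence,
$$(W',r,y)\Rightarrow(c_1r+c_2y+c_3Z',\ r,\ y).$$
On the right, $r$, $y$ and $Z'$ are independent standard normal variables, and $c_3\ge\sigma_2>0$. We may also assume that $\rho_{ij}$ converges. Then $w$ converges pointwise and boundedly to a continuous nonincreasing function $w_\infty$.

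We transfer this limit to $P_{ij}$. For bounded, continuous, nondecreasing $F$, the function
$$y\mapsto E[w(|r|)F(W')\mid Y_j=y]$$
is nondecreasing and equals $E_{ij}F(W')$ at zero. This value lies between the conditional expectations given $-\varepsilon<Y_j<0$ and given $0<Y_j<\varepsilon$.

Letting $q\to\infty$ and then $\varepsilon\to0$ shows that, under $P_{ij}$,
$$W'\Rightarrow c_1r^*+c_3Z',$$
where $r^*$ is independent of $Z'$ and has density $w_\infty(|r|)\varphi(r)$. A convolution of symmetric unimodal laws is symmetric and unimodal. The limit therefore has a smooth, even density $\psi$ that is nonincreasing on $[0,\infty)$.

Now let
$$f(x)=\frac1{\varphi(x)}\int_x^\infty\big(1\{|t|>z\}-\alpha\big)\varphi(t)\,dt .$$
This function is bounded, Lipschitz, odd, and positive on $(0,\infty)$. By the local and integral de Moivre–Laplace theorems, $\sqrt q\,g(k)\to f(x)$ whenever $x_k\to x$. If $|x|\ne z$, then (3) gives
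$$D(k)\to\alpha-1\{|x|>z\}+xf(x)=f'(x).$$
Since $|D|\le1$,
$$E_{ij}[D(N_{-ij}+1)]\to\int f'\psi=-\int f\psi'>0 .$$
This contradicts (13) and proves (a).

#### Part (b)

The rejection probability is nondecreasing in the level. Applying (a) at levels below $\min(\alpha,1/2)$ shows that the lower limit of the infimum is at least $\min(\alpha,1/2)$.

Independence gives $p=\alpha$. To attain $1/2$, take $\lfloor q/2\rfloor$ copies of one standard normal variable and $\lceil q/2\rceil$ copies of an independent one. With probability $1/2$ we have $|S|=q$, and otherwise $|S|\le1$. For large $q$, the test rejects exactly in the first case, so $p=1/2$. ∎

### A.3 Proof for Proposition 3

Let $P_0$ be the uniform law on $\{-1,1\}^q$. For an increasing set $A$, put $\hat A(i)=E_0[s_i1_A(s)]\ge0$. Talagrand (1996) proves that there is a universal $c_0>0$ such that, for increasing $A$ and $B$,
$$P_0(A\cap B)-P_0(A)P_0(B)\ge\frac{c_0\Theta}{\log(e/\Theta)},\qquad \Theta=\sum_i\hat A(i)\hat B(i).\tag{14}$$

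Let $T$ be the set of sign vectors with more than $K$ positive entries. Then $P_0(T)\to\alpha/2$. Call an increasing set *separating* if it contains $T$ and is disjoint from $-T$.

#### Separating Sets Are Uniformly Correlated

Let $A$ be separating, let $|J|=\lceil q/3\rceil$, and write $S_J=\sum_{i\in J}s_i$. Given the signs outside $J$, the conditional probability of $A$ given $S_J$ is nondecreasing in $S_J$.

Suppose that $|S_{J^c}|\le\sqrt q$ and $q$ is large. Then this probability is $1$ for $S_J\ge(z+2)\sqrt q$ and $0$ for $S_J\le-(z+2)\sqrt q$. Pairing opposite values of $S_J$ and using the central limit theorem,
$$\sum_{i\in J}\hat A(i)=E_0[S_J1_A]\ge P_0(|S_{J^c}|\le\sqrt q)\,E_0\big[S_J\,1\{S_J\ge(z+2)\sqrt q\}\big]\ge c_1\sqrt q ,$$
where $c_1>0$ depends only on $\alpha$.

Apply this to the set $J$ on which $\hat A(i)$ is smallest. It follows that $\hat A(i)\ge c_1/\sqrt q$ for at least $2q/3$ indices. Any two separating sets therefore have $\Theta\ge c_1^2/3$. By (14), their covariance is at least some $c_2=c_2(\alpha)>0$.

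#### The Construction

Consider the map that sends $T$ to the all-positive vector $\mathbf 1$, sends $-T$ to $-\mathbf 1$, and fixes all other vectors. It is nondecreasing. Let $P_1$ be the image of $P_0$ under it. The rejection probability under $P_1$ is still $\alpha$.

Every nonempty proper increasing set contains $\mathbf 1$ and excludes $-\mathbf 1$, so its preimage is separating. Any two such sets thus have covariance at least $c_2$ under $P_1$.

Let $P_\pm$ be uniform on $\{\mathbf 1,-\mathbf 1\}$, let $\varepsilon=\min(c_2/3,\alpha/4)$, and set
$$P_2=\frac{P_1-\varepsilon P_\pm}{1-\varepsilon}.$$
For large $q$, this is a probability measure. It is exchangeable and invariant under $s\mapsto-s$.

The measure $P_2$ differs from $P_1$ by at most $\varepsilon$ on every set, so covariances of sets change by at most $3\varepsilon$. All pairs of increasing sets remain nonnegatively correlated, and hence $P_2$ is associated. Its rejection probability is
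$$\frac{\alpha-\varepsilon}{1-\varepsilon}\le\alpha-\varepsilon(1-\alpha).$$

Draw $s$ from $P_2$ and, independently, i.i.d. uniform variables $u_1,\dots,u_q$ on $(0,1)$. With $\Phi=1-\bar\Phi$, put
$$Y_i=\Phi^{-1}\Big(\frac{1\{s_i=1\}+u_i}2\Big).$$
Association is preserved by adjoining independent variables and by nondecreasing maps (Esary, Proschan and Walkup 1967). So $Y$ is associated.

The sign vector of $Y$ is $s$, and its absolute values are i.i.d. half-normal and independent of $s$. This gives exchangeability, (a) and (c).

Finally,
$$q+q(q-1)E[s_1s_2]=ES^2\ge q^2\{2P_0(T)-\varepsilon\}.$$
Thus $E[s_1s_2]\ge\alpha/2$ for large $q$, and $E[Y_1Y_2]=\frac2\pi E[s_1s_2]\ge\alpha/\pi$. This proves (b). ∎
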